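\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\closure}{clo}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\cone}{cone}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The S-Procedure and Its Dual Cone Calculus via Two Short Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a Slater condition, Yakubovich's S-Lemma certifies with a single multiplier that one
quadratic inequality implies another. Hauser derived this result, and a Hilbert space version,
from a formula $(C\cap K)^*=C^*+K^*$ for certain nonconvex sets $C\subseteq\R^2$. We give short,
mutually independent proofs of the formula and of the S-Lemma. The first replaces a case
analysis by a density argument. The second reverses the coefficients of two quadratic polynomials
in one variable and cancels their leading terms. It uses no convexity, separation or duality
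theorem, and it treats inhomogeneous functions on any real vector space directly.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%

The {\em S-Lemma}, or {\em S-Procedure}, of Yakubovich \cite{Yakubovich} describes the quadratic
inequalities that follow from a given one. As in \cite{Hauser}, we say that $g$ is
{\em copositive with} $h$ when $g$ is nonnegative wherever $h$ is.

\begin{theorem}[S-Lemma, \cite{Yakubovich}]\label{S-Lemma}
Suppose that $g$ and $h$ are real polynomials of degree at most two on $\R^n$ and that $h$ takes a
positive value. The following are equivalent:
\begin{itemize}
\item[i)] $g$ is copositive with $h$,
\item[ii)] $g\geq\xi h$ everywhere, for some constant $\xi\geq0$.
\end{itemize}
\end{theorem}

Condition ii) is a linear matrix inequality in $\xi$ and the coefficients of $g$, which accounts
for the use of the theorem in control and robust optimization. Its history, going back to Finsler
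\cite{Finsler}, is surveyed in \cite{Polik}.

The classical proofs have two stages. The first treats quadratic forms, by means of Dines'
convexity theorem \cite{Dines} and a separating line, of semidefinite duality and a passage to
rank one \cite{BenTal,Sturm}, or of Yuan's lemma \cite{Yuan}. The second adds a homogenizing variable
and checks, case by case, that copositivity persists on the hyperplane at infinity; see \cite{Polik}
or \cite[\S1.2]{Jukic}. Proofs that treat inhomogeneous functions directly use a topological minimax
theorem \cite{Tuy}, or combine the convexity of an enlarged joint range \cite{Flores,Huy} with
separation \cite{DeLara}.

Hauser \cite{Hauser} took another route. His main result \cite[Theorem 2.7]{Hauser} extends the
formula for the dual of an intersection of planar cones to the case where one cone is replaced by
a {\em homogenization-convex} set. To deduce Theorem \ref{S-Lemma}, he shows that parabolas are such
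sets, lifts $\R^n$ to a set of rank-one matrices, and projects that set to a plane. His
infinite-dimensional version \cite[Theorem 2.11]{Hauser} also requires an auxiliary Hilbert space
of operators.

In this paper we prove all three results. In Section \ref{sec:calculus} we obtain the dual cone formula
from the fact that an open set which misses a set also misses its closure. This replaces the sign
cases and approximating sequences of \cite[Lemma 2.6]{Hauser}. The only quoted tool is the
polyhedral case of the formula, which is also taken as known in \cite{Hauser}. In
Section \ref{sec:S-Lemma} we prove Theorem \ref{S-Lemma} with no auxiliary result at all, and that
section can be read on its own. Section \ref{sec:Hilbert} notes that the same proof is valid in
every dimension.

The closest precedent for our proof of the S-Lemma, and the shortest earlier argument for quadratic
forms that we know, comes from the theory of indefinite inner products. Krein \& \v{S}mul'jan
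\cite{Krein} showed that if a Hermitian form $g$ is nonnegative on the zeros of an indefinite form
$h$, then $g(y)/h(y)\leq g(x)/h(x)$ whenever $h(y)<0<h(x)$; see also
\cite[Chapter II]{Bognar} and \cite{Zerbo}. We borrow three ideas from that argument: comparing
these quotients, using two zeros of $h$ to do so, and taking an infimum of quotients as the multiplier.

The argument for forms does not apply as it stands to inhomogeneous functions, because the zeros of $h$ on the line
through $x$ and $y$ need not enclose $y$, and there may be only one of them. Our contribution is
to parametrize this line as $x+(y-x)/t$. This is a homogenization of one line only, centred at the
Slater point $x$. It always produces two roots that enclose the parameter of $y$, and it shrinks the
hyperplane at infinity to the single value $t=0$, which continuity allows us to ignore. The second
stage of the classical proofs thus disappears, and the full theorem costs no more than the
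Krein--\v{S}mul'jan argument for forms.

\subsection{Notation}

The closure and interior of $C\subseteq\R^2$ are written $\closure[C]$ and $\interior[C]$. We write
$\cone(C)$ for the set of finite nonnegative combinations of points of $C$, and
\begin{align*}
\hom(C)&:=\{\tau x:\,\tau\geq0,\ x\in C\},\\
C^*&:=\{a\in\R^2:\,\langle a,x\rangle\geq0\text{ for all }x\in C\}.
\end{align*}
The dual cone $C^*$ is unchanged when $C$ is replaced by $\hom(C)$, $\cone(C)$ or $\closure[C]$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Homogenization-Convexity and Copositivity}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Of the theory of homogenization-convex sets we need only the definition.

\begin{definition}[\cite{Hauser}]
We call $C\subseteq\R^2$ homogenization-convex when $D:=\closure[\hom(C)]$ is convex.
\end{definition}

The dual cone formula is trivial for $C=\emptyset$, both sides being $\R^2$, so we take $C$ to be nonempty
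throughout. If $C$ is homogenization-convex, then $D$ is a closed convex cone containing $C$, whence
\begin{equation}\label{D}
D=\closure[\cone(C)]\qquad\text{and}\qquad D^*=C^*.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Dual Cone Calculus}\label{sec:calculus}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Farkas' Lemma \cite[Corollary 22.3.1]{Rockafellar} states that the dual of
$\{x:\,\langle a_i,x\rangle\geq0,\ i=1,\dots,m\}$ is $\cone(\{a_1,\dots,a_m\})$. Every closed convex
cone in $\R^2$ is given by such a list of inequalities. Joining the lists for $D$ and for a second
closed convex cone $K\subseteq\R^2$ yields the classical formula
\begin{equation}\label{classical}
(D\cap K)^*=D^*+K^*=C^*+K^*.
\end{equation}
Hauser's main result says that $D$ can be replaced by $C$ on the left.

\begin{theorem}[{\cite[Theorem 2.7]{Hauser}}]\label{main}
The formula $(C\cap K)^*=C^*+K^*$ holds for every homogenization-convex set $C\subseteq\R^2$ and
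every closed convex cone $K\subseteq\R^2$ with nonempty interior that satisfy
\begin{equation}\label{regularity}
\closure[\cone(C)\cap K]=\closure[\cone(C)]\cap K.
\end{equation}
\end{theorem}

\begin{proof}
The inclusion $\supseteq$ is immediate. Let $a\in(C\cap K)^*$ and
$N:=\{x:\,\langle a,x\rangle<0\}$, so that $C\cap K\cap N=\emptyset$. The set $\interior[K]\cap N$
misses $C\cup\{0\}$ and is invariant under positive scaling, so it misses $\hom(C)$. Since it is open,
\begin{equation}\label{empty}
D\cap\interior[K]\cap N=\emptyset.
\end{equation}

Suppose that $x\in\cone(C)\cap K\cap N$. Then $x\neq0$, and $x=\sum_i\lambda_ix_i$ with
$\lambda_i>0$ and $x_i\in C$. If the $x_i$ span a line, one of them is a positive multiple of $x$
and lies in $C\cap K\cap N$, which is impossible. So two of them are linearly independent, and
varying their coefficients shows that $x\in\interior[D]$. Thus $D\cap N$ is a neighbourhood of
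$x\in K=\closure[\interior[K]]$ and meets $\interior[K]$, contrary to \eqref{empty}.

Hence $a\in(\cone(C)\cap K)^*$. This cone equals $(D\cap K)^*$ by \eqref{regularity} and \eqref{D},
and therefore $a\in C^*+K^*$ by \eqref{classical}.
\end{proof}

The hypothesis $\interior[K]\neq\emptyset$ is announced in \cite[\S2.1]{Hauser} and used in the proof
there, but it is missing from the printed statement of the theorem. The following example settles
all remaining cones and shows that the hypothesis is needed unless $K=\{0\}$.

\begin{example}\label{degenerate}
Let $C$ be homogenization-convex and let $K$ be $\{0\}$, a ray or a line. Then
$(C\cap K)^*=C^*+K^*$ if and only if $\hom(C)\cap K=D\cap K$. This always holds for $K=\{0\}$. For
every ray or line $K$ it fails for $C=(\R^2\setminus K)\cup\{0\}$, although this set is
homogenization-convex and satisfies \eqref{regularity}.
\end{example}

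\begin{proof}
By \eqref{classical}, the formula says that $\hom(C)\cap K$ and $D\cap K$ have the same dual. Both
are among the four cones contained in a fixed line through $0$, and these four have distinct duals.
For the last claim, note that $D=\cone(C)=\R^2$, whereas $\hom(C)\cap K=\{0\}$.
\end{proof}

The multiplier theorems of \cite{Hauser} follow without any lifting. Related results for general
functions appear in \cite{DeLara}.

\begin{corollary}\label{general}
Let $g,h$ be real functions on a set $X$ such that $h$ takes a positive value and
$C:=\{(h(x),g(x)):\,x\in X\}$ is homogenization-convex. Then conditions i) and ii) of
Theorem \ref{S-Lemma} are equivalent.
\end{corollary}

\begin{proof}
Let $K:=\{(u,v):\,u\geq0\}$ and $p_0\in C\cap\interior[K]$. We verify \eqref{regularity} by the
perturbation used in \cite[Lemma 2.8]{Hauser}. If $p\in D\cap K$ and $\varepsilon>0$, then
$p+\varepsilon p_0\in D\cap\interior[K]\subseteq\closure[\cone(C)\cap K]$, and we let
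$\varepsilon\to0$. Now i) says that $(0,1)\in(C\cap K)^*$, and ii) says that $(0,1)\in C^*+K^*$,
because $K^*=\{(\xi,0):\,\xi\geq0\}$. These are equivalent by Theorem \ref{main}.
\end{proof}

A linear map $T$ preserves homogenization-convexity, since $\closure[\hom(TC)]=\closure[TD]$.
Corollary \ref{general} therefore contains \cite[Corollary 2.9 and Theorem 2.10]{Hauser}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of the S-Lemma}\label{sec:S-Lemma}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

None of the above is needed for Theorem \ref{S-Lemma}. We only use the reversal of coefficients:
if $f(x+\tau d)=f(x)+b\tau+c\tau^2$ for all $\tau\in\R$, then
\begin{equation}\label{reversal}
t^2f(x+d/t)=f(x)t^2+bt+c\qquad(t\neq0).
\end{equation}

\begin{proof}
Clearly ii) implies i). Assume i), take any $x,y$ with $h(x)>0>h(y)$, and put $\rho:=g(x)/h(x)$.
By \eqref{reversal}, the expressions
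\begin{equation*}
G(t):=t^2g\Bigl(x+\frac{y-x}{t}\Bigr),\qquad H(t):=t^2h\Bigl(x+\frac{y-x}{t}\Bigr)
\end{equation*}
define polynomials of degree at most two in which $t^2$ has the coefficients $g(x)$ and $h(x)$.
Hence $G-\rho H$ is affine. Since $h(x)>0>h(y)=H(1)$, the polynomial $H$ has roots $r<1<s$ and is
positive outside $[r,s]$. By i), $G(t)\geq0$ for all nonzero $t\notin[r,s]$, so $G(r),G(s)\geq0$ by
continuity. The affine function $G-\rho H$ is thus nonnegative at $r$ and $s$, and therefore at $1$.
That is,
\begin{equation}\label{two-point}
g(y)\geq\frac{g(x)}{h(x)}\,h(y).
\end{equation}

Let $\xi:=\inf\{g(x)/h(x):\,h(x)>0\}$, the infimum of a nonempty set of nonnegative numbers. The
inequality $g(y)\geq\xi h(y)$ holds by definition if $h(y)>0$, by i) if $h(y)=0$, and by letting
$g(x)/h(x)\to\xi$ in \eqref{two-point} if $h(y)<0$.
\end{proof}

Note that the proof allows a root to be $0$ and the infimum to be unattained. Both happen for
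$h(u)=u$ and $g(u)=u^2+u$ on $\R$. Here $x=1$ and $y=-1$ give $H(t)=t(t-2)$ and
$(G-\rho H)(t)=4-2t$, and the multiplier is $\xi=\inf_{u>0}(u+1)=1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Generalization to Vector Spaces and Hilbert Space Kernels}\label{sec:Hilbert}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Our proof examines one line at a time, so the ambient space needs neither a basis nor a topology.

\begin{theorem}\label{infinite}
Let $V$ be a real vector space, and let $g,h:V\to\R$ restrict to polynomials of degree at most two on
every affine line. If $h$ takes a positive value, then conditions i) and ii) of
Theorem \ref{S-Lemma} are equivalent.
\end{theorem}

\begin{proof}
Identity \eqref{reversal} holds for $g$ and $h$, so the proof in Section \ref{sec:S-Lemma} applies
word for word.
\end{proof}

If $V$ is a Hilbert space and $f(x)=c+2\langle v,x\rangle+\langle x,Mx\rangle$ with $M$
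self-adjoint, then
\begin{equation*}
f(x+\tau d)=f(x)+2\tau\langle v+Mx,d\rangle+\tau^2\langle d,Md\rangle.
\end{equation*}
Theorem \ref{infinite} thus applies to any two functions of this form, which gives
\cite[Theorem 2.11]{Hauser}.

The kernel formulation in \cite{Hauser} also follows from \eqref{reversal}. Write $f=g-\xi h$ in the
above form and put $k(x,y):=\langle x,My\rangle+\langle v,x+y\rangle+c$. For finitely many
$\alpha_i\in\R$ and $x_i\in V$, set $t:=\sum_i\alpha_i$ and $d:=\sum_i\alpha_ix_i$. Then
\begin{equation*}
\sum_{i,j}\alpha_i\alpha_jk(x_i,x_j)=ct^2+2t\langle v,d\rangle+\langle d,Md\rangle,
\end{equation*}
and the right-hand side equals $t^2f(d/t)$ for $t\neq0$. If $f\geq0$, it is nonnegative for all
$t$ by continuity, so $k$ is a positive semidefinite kernel. The converse holds because $k(x,x)=f(x)$.

\end{document}
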